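# The optimal cost of adaptive nested sampling for multistage discrete stochastic programs with stochastic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a multistage stochastic program with finite decision sets, bounded costs and exogenous information, whose constraints after the first stage are conditional expectations estimated by simulation. The simulation outputs take finitely many values, as they do for chance constraints, and each of these stages has a decision known to be feasible. We ask how many simulator calls are needed to return an optimal first-stage decision, with error probability at most $\beta$ on every instance, when the scenario tree and all sample sizes are chosen adaptively. To each instance $P$ with a unique optimal first-stage decision we associate a constant $\Gamma(P)$. We construct a procedure that does not know $P$ and makes at most $(1/\Gamma(P)+o(1))\ln(1/\beta)$ calls on average as $\beta\to0$. No procedure does better if the transition laws of $P$ have no atoms. The $o(1)$ term is not uniform in $P$. Under a margin condition of exponent $\alpha\le1$, the leading constant is polynomial in the number $T$ of stages: with $T\ge3$, at most $n\ge4$ decisions and one constraint per stage, and a small optimality gap $\Delta$, the worst-case value of $1/\Gamma(P)$ is of order $(T/\Delta)^{2/\alpha}\ln n$. The upper bound comes from a non-asymptotic test that certifies a given approximate policy by branching each sampled path at one random node. Without branching, certification can be impossible.

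**Keywords** Multistage stochastic program · expected value constraints · nested sampling · adaptive sample sizes · instance optimality · solution validation

## 1 Introduction

### 1.1 Motivation and Problem Formulation

In call center staffing and similar allocation problems, a decision is revised as forecasts improve, subject to service constraints that can be evaluated only by simulation. Ta et al. (2021) studied the sample average approximation (SAA) of such problems with nested sampling. They bounded the probability of a wrong first-stage decision by terms that are exponentially small in the sample sizes at the individual nodes. These sizes multiply along the tree, so with $T$ stages their bound calls for order $(\ln(1/\beta))^T$ simulations to reach an error probability $\beta$. They left open how the inner sample sizes should be adapted to the scenarios. We determine the least effort that any adaptive rule can achieve as $\beta\to0$.

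There are $T\ge2$ stages, with decision sets $X_1,\dots,X_T$ and a known first-stage cost $f_1$. Stage $t\ge2$ reveals an *observation* $\zeta_t=(c_t,u_t)$. The matrix $c_t$ gives the cost $c_t(x,y)$ of moving from $x\in X_{t-1}$ to $y\in X_t$, and $u_t\in[0,1]^d$, with $d\ge1$, holds any other information. The *history* is $\xi_t=(\zeta_2,\dots,\zeta_t)$, and $\xi_1$ is empty.

One simulation replication at $\xi_t$ produces an array $G=(G_k(y))_{y\in X_t,\,k\le K}$ with conditional mean $g_t(\xi_t)$. The feasible set is $Y_t(\xi_t)=\{y:\ g_{t,k}(y,\xi_t)\ge0\text{ for all }k\}$. The problem is

$$
(\mathbf{P0})\qquad
\begin{cases}
\min_{x\in X_1}\ f(x)=f_1(x)+W_1(x),\\
W_t(y,\xi_t)=\mathbb E[V_{t+1}(y,\xi_{t+1})\mid\xi_t],\qquad W_T\equiv0,\\
V_t(x,\xi_t)=\min_{y\in Y_t(\xi_t)}\{c_t(x,y)+W_t(y,\xi_t)\}.
\end{cases}
$$

The following holds throughout.

**Assumption 1** *Each $X_t$ has at most $n$ elements, with $n\ge2$. For $t\ge2$, the matrix $c_t$ lies in a known Borel set $C_t\subseteq[0,1]^{X_{t-1}\times X_t}$, and $G$ lies in a known finite subset of $[-1,1]^{X_t\times K}$. There is a default decision $\bar y_t\in X_t$ whose outputs $G_k(\bar y_t)$ always equal 1.*

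The default decision gives complete recourse. Unlike Ta et al. (2021), we have no simulated constraint at the first stage, where no nesting is involved.

### 1.2 The Sampling Model

An *instance* $P$ consists of Borel transition laws $P_t(d\zeta_{t+1}\mid\xi_t)$ and of a law for $G$ at each history. No smoothness in $\xi_t$ is assumed.

A *procedure* grows a scenario tree from the root $\xi_1$. At any node already generated, it can make a *transition call*, which draws a new child, or (except at the root) a *replication call*, which draws a new copy of $G$. It may randomize and may use everything it has seen. It may stop after $\tau$ calls and return a first-stage decision. It is *$\beta$-correct* if, on every instance, it returns a non-optimal decision with probability at most $\beta$.

The *margin* of a scenario is
$$\delta_t(\xi_t)=\min_{y\in X_t}\Big|\min_k g_{t,k}(y,\xi_t)\Big|.$$
We say that $P$ has *gap at least* $\Delta$ if its optimal decision $x^*$ satisfies $f(x)\ge f(x^*)+\Delta$ for all $x\ne x^*$.

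### 1.3 Connection with Related Literature

Sample size bounds for multistage SAA grow exponentially with $T$ (Shapiro, 2006). Multilevel estimators improve the dependence on the accuracy for a fixed number of nested expectations with continuous links (Syed and Wang, 2023; Şen et al., 2026), with constants that are still exponential in the depth. For one level of nesting, adaptive inner sample sizes are studied by Broadie et al. (2011), Giles and Haji-Ali (2019) and Haji-Ali et al. (2022). Lee and Valiant (2021) and Nguyen (2027) prove matching bounds for particular one-level problems. These results give worst-case orders, not the exact cost on a given instance.

Exact instance-dependent constants go back to Chernoff (1959). They are known for finitely many alternatives that are sampled directly (Garivier and Kaufmann, 2016; Juneja and Krishnasamy, 2019), and for comparing two policies from logged paths on a finite tree (Wang, 2026). Here a scenario need never recur, and the conditional laws are arbitrary. Both the experiments and the competing instances in Chernoff's formula then have to be changed.

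Approximate policies are usually validated by duality (Andersen and Broadie, 2004; Brown et al., 2010). Regression errors can be estimated from two conditional replications (Cheridito and Gersey, 2021; Abbas-Turki et al., 2022). Two recent preprints study certificates for stopping policies (arXiv:2612.47818; arXiv:2612.44107). To our knowledge, none of these works gives the optimal cost of a certificate for (P0).

Our proofs adapt four known devices: random finite populations (as in Barber, 2020), the reduction to a single stream of Lee and Valiant (2021), reverse information projections (Grünwald et al., 2024), and Levin's work investment strategy (Goldreich, 2017).

### 1.4 Our Results

Section 2 defines $\Gamma(P)$ for instances with a unique optimal first-stage decision. Theorems 1 and 2 give a single family of $\beta$-correct procedures such that, on every such instance with atomless transitions,
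$$\lim_{\beta\to0}\frac{\mathbb E_P\tau}{\ln(1/\beta)}=\frac1{\Gamma(P)},$$
and they show that no $\beta$-correct procedures do better on any of these instances.

Section 3 gives a non-asymptotic test of a supplied approximate solution (Theorem 3). It yields a bound on $1/\Gamma(P)$ in terms of the gap and the margins (Theorem 4). Under a power-law margin condition, this bound is polynomial in $T$ and logarithmic in $n$. Section 4 shows that it is sharp in the worst case for $K=1$, and that nesting cannot be avoided. Section 5 treats staffing, and Section 6 concludes.

The procedure of Theorem 2 is not computationally efficient, and its lower-order cost, which pays for learning the instance, can be very large. We do not claim that (P0) can be solved with polynomially many calls at a fixed $\beta$. The lower bounds concern procedures that treat the simulator as a black box.

## 2 The optimal number of simulator calls

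### 2.1 The constant $\Gamma$

An arbitrary function of a continuous observation can imitate a hidden random variable. We therefore allow hidden variables among the competing instances.

An *extended instance* $Q$ is a Markov chain $\omega_1,\dots,\omega_T$ on standard Borel spaces, together with a law for $G$ at each state. The state $\omega_1$ is fixed, and $\omega_t$ determines the earlier states and the observation $\zeta_t$. The objective $f_Q$ is given by (P0) with conditioning on $\omega_t$, so the decision maker knows the state. A procedure run on $Q$ sees only the observations and the replication outputs. An instance is the special case $\omega_t=\xi_t$. We call $Q$ *atomless* if the law of $\zeta_{t+1}$ given $\omega_t$ never has an atom.

Let $\mathcal A(x,x')$ be the class of extended instances with $f_Q(x')<f_Q(x)$, and let $\mathcal A(x)=\bigcup_{x'}\mathcal A(x,x')$. In the *mixture* $(1-\lambda)Q+\lambda Q'$, each child of the root is drawn, with its whole subtree, from $Q'$ with probability $\lambda$ and from $Q$ otherwise. The choice is part of the state, so the objective is $(1-\lambda)f_Q+\lambda f_{Q'}$.

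A procedure is *finite* if it makes a bounded number of calls and sees each coordinate of an observation only through its dyadic cell at some fixed level. Its *record*, the list of its calls and of the responses it sees, takes finitely many values. A *design* $\pi$ is a finite procedure that makes exactly one call at the root. Write $Q^\pi$ for the law of its record under $Q$, and $\bar\tau_P(\pi)\ge1$ for its expected number of calls under $P$.

For an instance $P$ with a unique optimal decision $x^*$, define
$$
\Gamma(P)=\sup_\pi\ \inf_{Q\in\mathcal A(x^*)}\ \frac{\mathrm{KL}(P^\pi\,\|\,Q^\pi)}{\bar\tau_P(\pi)},\tag{1}
$$
where KL is the Kullback–Leibler divergence. We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

### 2.2 A lower bound for all procedures

In the next three lemmas, $\mathcal P$ is a procedure that makes at most $L$ calls, and $E$ is the event that it returns a given decision $x$.

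**Lemma 1** *If $Q(E)\le\beta$ for every instance in $\mathcal A(x)$, then $Q(E)\le\beta$ for every atomless extended instance in $\mathcal A(x)$.*

*Proof* Let $Q\in\mathcal A(x)$ be atomless. Draw from $Q$ a full tree with $N$ children per node. With probability one (w.p.1), siblings have distinct observations, so each node is determined by its history. Define an instance $Q_N$ as follows. At the history of a node, the next observation is that of a uniformly chosen child, and $G$ has the law attached to the state of the node. At all other histories, use any fixed laws.

The feasible sets of $Q_N$ are exact. Let $e_t$ be the supremum, over the state of a stage-$t$ node, of the expected maximal difference between the value functions of $Q_N$ and $Q$ at that node. Values lie in $[0,T]$, so $e_T=0$ and $e_t\le e_{t+1}+nT/\sqrt N$. Hence $f_{Q_N}\to f_Q$ in probability, and $Q_N\in\mathcal A(x)$ with probability tending to 1.

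After averaging over the tree, a run on $Q_N$ can be coupled with a run on $Q$ so that they agree unless some child is selected twice. Thus $Q(E)\le\beta+\mathbb P[Q_N\notin\mathcal A(x)]+L^2/N$. Let $N\to\infty$. □

**Lemma 2** *Let $P$ be an instance, and suppose that one of the following holds:*

- *(H1) $Q(E)\le\beta$ for all $Q\in\mathcal A(x)$;*
- *(H2) $P$ is atomless, and $Q(E)\le\beta$ for all atomless $Q\in\mathcal A(x)$.*

*For each $\varepsilon\in(0,1)$ there is a finite procedure $\mathcal P'$, with number of calls $\tau'\le L$ and event $E'$ of returning $x$, such that*
$$P(E')\ge P(E)-\varepsilon,\qquad \mathbb E_P\tau'\le\mathbb E_P\tau+L\varepsilon,\qquad Q(E')\le\beta+\varepsilon\quad\text{for all }Q\in\mathcal A(x).$$

*Proof* In each nonempty class $\mathcal A(x,x')$, fix a member $Q_{x'}$. Let $\kappa>0$ be a lower bound on the differences $f_{Q_{x'}}(x)-f_{Q_{x'}}(x')$. Put $\lambda=\varepsilon/L$ and $\eta=\varepsilon/(2L)$. Choose $\ell$ with $2T2^{-\ell}<\lambda\kappa$, and let $[c]$ be the dyadic cell of level $\ell$ that contains a matrix $c$.

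*Codes.* For $t=T,\dots,2$ in turn, choose a finite-valued Borel *code* $\varphi_t(\xi_t)$, with first component $[c_t]$, that has the following property under $P$. Two histories with the same code have laws for $G$ within $\eta$ in total variation and, if $t<T$, laws for the next code $\varphi_{t+1}$ within $\eta$. This is possible because these laws lie in finite-dimensional simplices.

Dyadic cells generate the Borel sets. So there are maps $\varphi'_t$, with values in the same sets and with first component $[c_t]$, that depend only on the dyadic cells of $\xi_t$ at some fixed level and satisfy
$$\sum_{t=2}^T L^{t-1}P[\varphi_t(\xi_t)\ne\varphi'_t(\xi_t)]\le\varepsilon/2.\tag{2}$$

*The procedure.* $\mathcal P'$ runs $\mathcal P$ on surrogate observations. Suppose $\mathcal P$ asks for a child of a node with surrogate history $\tilde\xi_t$. Then $\mathcal P'$ makes this call and computes the value $a$ of $\varphi'_{t+1}$ at the true history of the child. It gives $\mathcal P$ an observation $\tilde\zeta$ drawn from $P_t(\cdot\mid\tilde\xi_t)$ conditionally on $\varphi_{t+1}(\tilde\xi_t,\tilde\zeta)=a$. If this event has probability zero, $\tilde\zeta$ consists of a fixed matrix of $C_{t+1}$ in the cell specified by $a$ and of a uniform point of $[0,1]^d$. Replication outputs are passed on unchanged. Clearly $\mathcal P'$ is finite.

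*Behavior under $P$.* The run can be realized on a tree drawn in advance with $L$ children per node. By (2), replacing $\varphi'$ by $\varphi$ changes the run with probability at most $\varepsilon/2$. After this replacement, suppose that the true and surrogate histories of every node so far have the same code. Then the next code or replication output can be coupled, with failure probability at most $\eta$, with the one that $P$ would produce at the surrogate history. If the coupling succeeds, $\mathcal P$ receives a genuine response of $P$, and the codes still agree. The run of $\mathcal P$ inside $\mathcal P'$ is therefore within $\varepsilon/2+L\eta=\varepsilon$ in total variation of a run on $P$. This proves the first two inequalities.

*Behavior under $Q\in\mathcal A(x,x')$.* Let $Q_\lambda=(1-\lambda)Q+\lambda Q_{x'}$, so that $f_{Q_\lambda}(x)-f_{Q_\lambda}(x')\ge\lambda\kappa$. Runs on $Q$ and $Q_\lambda$ can be coupled to agree with probability at least $1-L\lambda=1-\varepsilon$.

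Let $\tilde Q$ be the extended instance whose state consists of the state of $Q_\lambda$ and the surrogate history, and whose observation is the surrogate one. Running $\mathcal P'$ on $Q_\lambda$ amounts to running $\mathcal P$ on $\tilde Q$. The surrogates affect neither the evolution of $Q_\lambda$ nor its feasible sets, and they change each cost by at most $2^{-\ell}$. Backward induction gives $|f_{\tilde Q}-f_{Q_\lambda}|\le T2^{-\ell}$, so $\tilde Q\in\mathcal A(x,x')$. Moreover, $\tilde Q$ is atomless if $P$ is. Under either hypothesis, $Q(E')\le\tilde Q(E)+\varepsilon\le\beta+\varepsilon$. □

**Lemma 3** *Let $x=x^*$ be the unique optimal decision of $P$, and let $\Gamma(P)<\infty$. Under (H1) or (H2),*
$$\Gamma(P)\,\mathbb E_P\tau\ge P(E)\ln(1/\beta)-\ln2.$$

*Proof* Take $\mathcal P'$ from Lemma 2. Let $\rho_i$ be the part of its record that concerns the $i$-th child of the root and its subtree. Distinct subtrees are independent. The probability of a record under $Q$ is therefore a factor that does not depend on $Q$, times $\prod_i q(\rho_i)$, where $q(\rho)$ is the probability that the calls listed in $\rho$ receive the listed responses. Write $p$ for $q$ when $Q=P$. Then
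$$\mathrm{KL}(P^{\mathcal P'}\|Q^{\mathcal P'})=\mathbb E_P\sum_i\ln\frac{p(\rho_i)}{q(\rho_i)}.\tag{3}$$

Let $s_i$ be the probability under $P$ that the $i$-th child is generated, and let $s=\sum_is_i$. If $s>0$, define a design $\pi$ as follows. It picks $i$ with probability $s_i/s$. It simulates internally a run of $\mathcal P'$ on $P$ up to the request for the $i$-th child, conditionally on this request being made. From then on, it executes the calls that concern the $i$-th subtree and simulates all the others from $P$.

Under $P$, given $i$, the record of $\pi$ has the law of $\rho_i$ conditional on the $i$-th child being generated. Also, $Q^\pi(\rho)$ equals $q(\rho)$ times a factor that does not depend on $Q$. Hence $\mathrm{KL}(P^\pi\|Q^\pi)$ equals (3) divided by $s$, and $\bar\tau_P(\pi)=\mathbb E_P\tau'/s$. By (1), the infimum of (3) over $\mathcal A(x^*)$ is at most $\Gamma(P)\mathbb E_P\tau'$. This also holds if $s=0$.

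On the other hand, by the data processing inequality, (3) is at least $P(E')\ln(1/Q(E'))-\ln2$. Apply Lemma 2 and let $\varepsilon\to0$. □

**Theorem 1** *Let $P$ be an atomless instance with a unique optimal first-stage decision, and let $\beta\le1/4$. Every $\beta$-correct procedure satisfies*
$$\mathbb E_P\tau\ \ge\ \frac{(1-\beta)\ln(1/\beta)-\ln2}{\Gamma(P)}.$$

*Proof* We may assume that $\mathbb E_P\tau$ and $\Gamma(P)$ are finite. Under $P$, the procedure then returns $x^*$ with probability at least $1-\beta$. Interrupt it, without an answer, if it has not stopped after $L$ calls. Lemma 1 gives (H2) for the interrupted procedure. Apply Lemma 3 and let $L\to\infty$. □

### 2.3 A procedure that attains the bound

A *bet on $x$* is a design $\pi$ together with positive functions $e_{x'}$ of its record, one for each $x'\ne x$, such that $\mathbb E_{Q^\pi}e_{x'}\le1$ for all $Q\in\mathcal A(x,x')$. Its *rate* at $P$ is $\min_{x'}\mathbb E_{P^\pi}[\ln e_{x'}]/\bar\tau_P(\pi)$.

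**Lemma 4** *There is a countable family of bets with the following property. For every instance $P$ with a unique optimal decision $x^*$ and every $\gamma<\Gamma(P)$, it contains a bet on $x^*$ whose rate at $P$ exceeds $\gamma$.*

*Proof* Choose a design $\pi$ for which the infimum in (1) exceeds $\gamma$, and put $p=P^\pi$. If $\mathcal A(x^*,x')$ is empty, take for $e_{x'}$ a large constant.

Otherwise, consider the set $\{Q^\pi:Q\in\mathcal A(x^*,x')\}$. It is convex, because a design uses a single child of the root. Mixing one of its members with a small multiple of $p$ shows that $\mathrm{KL}(p\|\cdot)$ is finite somewhere on it. This function is continuous as a map into $[0,\infty]$, so its infimum is attained at some $q^*$ in the closure of the set. Differentiating along the segment from $q^*$ to any $q$ in the set gives
$$\sum_{\rho:\,p(\rho)>0}q(\rho)\,\frac{p(\rho)}{q^*(\rho)}\le1.$$
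Take $e_{x'}=p/q^*$ on the support of $p$, and $e_{x'}=0$ elsewhere. Then $\mathbb E_p\ln e_{x'}=\mathrm{KL}(p\|q^*)>\gamma\bar\tau_P(\pi)$.

For a small $\theta>0$, replace $e_{x'}$ by $(1-\theta)e_{x'}+\theta$. If $\pi$ makes at most $L$ calls, it is specified by finitely many conditional probabilities of the next action given the record so far. Replace them by rational ones, changing each by a factor in $[1-\theta,1+\theta]$. Under every $Q$, the probability of a record increases by a factor of at most $(1+\theta)^{L+1}$. Divide $e_{x'}$ by this factor and round it down slightly to positive rational values. For small $\theta$, the result is a bet with rate above $\gamma$. There are countably many bets with rational data. □

Enumerate this family. A bet is *admissible in epoch $j$* if its index, its maximal number of calls and all its values $|\ln e_{x'}|$ are at most $j$. To *play* a bet is to run its design on a new child of the root. The procedure keeps scores $S(x,x')$, initially zero. In each epoch $j=1,2,\dots$ that has an admissible bet, it performs three steps.

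1. Play each admissible bet $j^5$ times. Compute its average number of calls $\hat\tau$ and the averages $\hat s_{x'}$ of $\ln e_{x'}$. Select a bet that maximizes the empirical rate $\min_{x'}\hat s_{x'}/\hat\tau$, and let $x$ be its decision.
2. Play the selected bet $\lceil j^8/\hat\tau\rceil$ more times. After each play, add $\ln e_{x'}$ to $S(x,x')$ for all $x'\ne x$.
3. Stop and return $x$ if $\min_{x'}S(x,x')\ge\ln(n/\beta)$.

**Theorem 2** *This procedure is $\beta$-correct. On every instance $P$ with a unique optimal first-stage decision,*
$$\limsup_{\beta\to0}\frac{\mathbb E_P\tau}{\ln(1/\beta)}\le\frac1{\Gamma(P)}.$$
*If $P$ is atomless, the limit exists and equals $1/\Gamma(P)$.*

*Proof* Suppose that $x$ is not optimal and $x'$ is optimal. Then $\exp S(x,x')$ is a nonnegative supermartingale that starts at 1. It reaches $n/\beta$ with probability at most $\beta/n$. Summing over $x$ proves correctness.

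Fix $0<\gamma<\Gamma(P)$ and a bet on $x^*$ with rate above $\gamma$. Let the epochs continue forever. Call epoch $j$ *good* if, in both steps 1 and 2, the averages of the number of calls and of each $\ln e_{x'}$ are within $1/j$ of their expectations. Each average involves at least $j^5$ plays. By Hoeffding's inequality, epoch $j$ is bad with probability at most $2n(j+1)e^{-j/2}$.

There is a $j_0>2/\gamma$ such that, in every good epoch $j\ge j_0$, our fixed bet is admissible and has empirical rate above $\gamma$. A bet on $x\ne x^*$ has $\mathbb E_P\ln e_{x^*}\le0$, because $P\in\mathcal A(x,x^*)$, so its empirical rate is at most $1/j$. The selected bet is therefore a bet on $x^*$ with $\hat s_{x'}\ge\gamma\hat\tau$ for all $x'$. It follows that the epoch raises each $S(x^*,x')$ by at least $(\gamma-2/j)j^8$. It uses at most
$$j^7+(j^8/\hat\tau+1)(\hat\tau+2/j)=j^8+O(j^7)$$
calls. Any epoch, good or bad, uses $O(j^9)$ calls and changes the scores by $O(j^9)$.

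Let $j^*$ be the larger of $j_0$ and the last bad epoch. All its moments are finite. After epoch $k>j^*$, the number of calls is at most $k^9/9+O(k^8+(j^*)^{10})$, and each $S(x^*,x')$ is at least $\gamma k^9/9-O(k^8+(j^*)^{10})$. Hence, for every $\theta>0$ there is a constant $C'$, independent of $\beta$, such that
$$\tau\le(1+\theta)\ln(n/\beta)/\gamma+C'(j^*)^{10}.$$
Take expectations and let $\beta\to0$, then $\theta\to0$ and $\gamma\to\Gamma(P)$. The last statement follows from Theorem 1. □

## 3 Validation by sampling at one node per path

We now give an explicit test of a supplied approximate solution, and use it to bound $\Gamma(P)$ from below.

### 3.1 The test

Fix any $\bar y_1\in X_1$. A *predictor* consists of Borel functions $\hat W_t(\cdot,\xi_t)\in[-1,1]^{X_t}$, with $\hat W_T\equiv0$, and $\hat g_t(\xi_t)\in[-1,1]^{X_t\times K}$ for $t\ge2$, with default entries equal to 1. It could come from regression or from approximate dynamic programming.

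Define $\hat Y_t$, $\hat\delta_t$, $\hat V_t$ and $\hat f=f_1+\hat W_1$ from the predictor as in Section 1. The *greedy policy* starts at a minimizer $\hat x$ of $\hat f$ and then takes the decisions that attain the minima in $\hat V_t$. For $t<T$, put
$$Z_t(y)=\hat V_{t+1}(y,\xi_{t+1})-\hat V_{t+1}(\bar y_t,\xi_{t+1}).$$
The set $\hat Y_{t+1}$ does not depend on the previous decision, so $|Z_t(y)|\le1$. On an extended instance, the *residual* is
$$R_t=\mathbb E[Z_t\mid\omega_t]-\hat W_t(\cdot,\xi_t),\qquad r_t=\|R_t\|_\infty\le2,$$
and $r_T=0$. The *exact predictor* of an instance is $\hat g_t=g_t$, $\hat W_t=W_t-W_t(\bar y_t,\cdot)$. Its residuals on that instance are zero.

A *check* compares the mean $\mu$ of a random vector in $[-1,1]^D$ with a target $a$, at a tolerance $s$. It draws samples in batches of size $m=\lceil8s^{-2}\ln(8D)\rceil$. It passes as soon as the running average at the end of a batch is within $s$ of $a$ in the maximum norm. It fails if this has not happened after $J$ batches.

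**Lemma 5** *If $\|\mu-a\|_\infty\ge2s$, the check fails with probability at least $0.99$. If $\|\mu-a\|_\infty\le s/2$, it fails with probability at most $4^{-J}$ and uses at most two batches on average.*

*Proof* We use Hoeffding's inequality. In the first case, passing at batch $j$ requires a one-sided deviation of at least $s$ in a fixed coordinate. These probabilities sum to at most $\sum_{j\ge1}e^{-jms^2/2}\le\sum_{j\ge1}8^{-4j}<0.01$. In the second case, the probability of not having passed by batch $j$ is at most $2De^{-jms^2/8}\le4^{-j}$. □

Fix $\varepsilon,h\in(0,1]$ and $\beta\le1/3$. Put $\eta=\varepsilon/(8T)$ and $J=\lceil\log_4(800T/\varepsilon)\rceil$. An *audit* has three steps.

1. Draw $t$ uniformly from $\{1,\dots,T\}$, and sample a new path up to stage $t$.
2. If $t<T$, let $U$ be the maximum of $\eta$ and a uniform variable on $[0,1]$. Using transition calls at the last node, check the mean of $Z_t$ against $\hat W_t$ at tolerance $U$.
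3. If $t\ge2$ and $\hat\delta_t<h$, raise an alarm. If $t\ge2$ and $\hat\delta_t\ge h$, use replication calls to check the mean of $G$ against $\hat g_t$ at tolerance $\hat\delta_t/2$.

A failed check also raises an alarm. The *test* runs $N=\lceil100\,T\varepsilon^{-1}\ln(1/\beta)\rceil$ independent audits. It accepts if at most $2\ln(1/\beta)$ of them raise an alarm. Below, $C$ denotes an absolute constant.

**Theorem 3** *Fix a predictor and an extended instance with objective $f$. Let $\hat F$ be the expected total cost of the greedy policy.*

*(a) The test accepts with probability at most $\beta$, unless the greedy policy is infeasible at no more than $\varepsilon$ stages on average and*
$$\max\{f(\hat x),\hat F\}-f(x)\le\hat f(\hat x)-\hat f(x)+\varepsilon\qquad\text{for all }x\in X_1.\tag{4}$$

*(b) The test accepts with probability at least $1-\beta$ if*
$$2\sum_{t=1}^{T-1}\mathbb E r_t+\sum_{t=2}^T\mathbb P\big[\hat\delta_t<h\ \text{ or }\ \|g_t-\hat g_t\|_\infty>\hat\delta_t/4\big]\le\frac{\varepsilon}{400}.\tag{5}$$

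*(c) On an instance with its exact predictor, the expected number of calls is at most*
$$C\ln\frac1\beta\left(\frac{T^2\ln(8n)}{\varepsilon^2}+\frac{\ln(8nK)}{\varepsilon}\sum_{t=2}^T\mathbb E\big[\hat\delta_t^{-2}\,\mathbb I[\hat\delta_t\ge h]\big]\right).\tag{6}$$
*In all other cases, it is at most $J$ times (6).*

Since $\hat x$ minimizes $\hat f$, inequality (4) implies that $f(\hat x)$ and $\hat F$ exceed the optimal value by at most $\varepsilon$.

*Proof* Let $p_t(\omega_t)$ be the probability of an alarm given the audited node, and let $\bar p=T^{-1}\sum_t\mathbb Ep_t$. Write $I_t=\mathbb I[\hat Y_t\ne Y_t]$, with $I_1=0$.

(a) If $r_t\ge2\eta$, then $U\le r_t/2$ with probability $r_t/2$, so $p_t\ge0.99\,r_t/2$ by Lemma 5. If $I_t=1$, then $\|g_t-\hat g_t\|_\infty\ge\hat\delta_t$, so $p_t\ge0.99$. Therefore
$$2r_t+5I_t\le4\eta+10p_t.\tag{7}$$

Consider any policy $(x_t)$ adapted to the states, with $x_1$ deterministic. Put $a_t=c_t(x_{t-1},x_t)+\hat W_t(x_t)-\hat V_t(x_{t-1})$. By telescoping, its expected total cost is
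$$\hat f(x_1)+b+\sum_{t=1}^{T-1}\mathbb E R_t(x_t)+\sum_{t=2}^T\mathbb Ea_t,\qquad b=\sum_{t=1}^{T-1}\mathbb E\hat V_{t+1}(\bar y_t,\xi_{t+1}).$$
The constant $b$ does not depend on the policy, because the information is exogenous. The greedy policy has $a_t=0$, and a feasible policy has $a_t\ge-3I_t$. With $\bar r=\sum_t\mathbb Er_t$ and $\bar I=\sum_t\mathbb EI_t$, we obtain
$$\hat F\le\hat f(\hat x)+b+\bar r,\qquad f(x)\ge\hat f(x)+b-\bar r-3\bar I.$$

Replace each infeasible decision of the greedy policy by the default one, leaving the other decisions unchanged. Each replacement affects at most two costs, so $f(\hat x)\le\hat F+2\bar I$. By (7), the left side of (4) is at most
$$\hat f(\hat x)-\hat f(x)+2\bar r+5\bar I\le\hat f(\hat x)-\hat f(x)+\varepsilon/2+10T\bar p.$$
The expected number of infeasible stages is at most $\bar I\le T\bar p/0.99$. Both conclusions thus hold if $T\bar p\le0.048\,\varepsilon$.

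Otherwise $N\bar p>4.8\ln(1/\beta)$. The number $A$ of alarms satisfies $\mathbb Ee^{-A}\le\exp(-(1-e^{-1})N\bar p)\le\beta^3$. By Markov's inequality, $\mathbb P[A\le2\ln(1/\beta)]\le\beta$.

(b) Given the node, $U<2r_t$ has probability at most $2r_t$. By Lemma 5 and (5), $T\bar p\le\varepsilon/400+2T4^{-J}\le\varepsilon/200$. Since $N\le101\,T\varepsilon^{-1}\ln(1/\beta)$, we get $\mathbb Ee^A\le\exp((e-1)N\bar p)\le1/\beta$. Apply Markov's inequality again.

(c) A path costs fewer than $T$ calls. Since $\mathbb EU^{-2}\le2/\eta$, a batch in step 2 has expected size at most $18\ln(8n)/\eta$. A batch in step 3 has size at most $33\,\hat\delta_t^{-2}\ln(8nK)$, and each stage is selected with probability $1/T$. A check uses at most $J$ batches, and at most two on average for the exact predictor. Multiply by $N$. □

The number of replications grows like $\hat\delta_t^{-2}$ as a scenario becomes more critical, but only down to the margin $h$. Scenarios closer to the boundary receive none. They are rare enough to be counted as alarms.

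### 3.2 Sample size estimates

Define
$$\psi(h)=\sum_{t=2}^T\mathbb E_P\min\{1,\,h^2/\delta_t^2\}.$$

**Theorem 4** *Let $P$ be an instance with gap at least $\Delta\in(0,1]$, and let $h\in(0,1]$ satisfy $\psi(h)\le\Delta/400$. Then*
$$\frac1{\Gamma(P)}\le C\left(\frac{T^2\ln(8n)}{\Delta^2}+\frac{\ln(8nK)}{h^2}\right).$$
*In particular, $\Gamma(P)>0$ whenever the optimal decision is unique and $\delta_t>0$ w.p.1 for all $t$.*

*Proof* We may assume that $\Gamma(P)<\infty$. Run the test with the exact predictor of $P$, with $\varepsilon=\Delta$ and $\beta=e^{-3}$, and return $x^*$ if it accepts. This procedure makes a bounded number of calls.

Here $\hat x=x^*$, and the right side of (4) is at most zero for $x\ne x^*$. So (4) fails for every $Q\in\mathcal A(x^*)$, and Theorem 3(a) gives (H1). Under $P$, the left side of (5) is at most $\psi(h)$, so $P(E)\ge1-e^{-3}$. Lemma 3 gives $\Gamma(P)\mathbb E_P\tau\ge2$. Finally, the sum in (6) is at most $\psi(h)/h^2\le\Delta/h^2$.

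The last statement follows because $\psi(h)\to0$ as $h\to0$, by dominated convergence. □

**Corollary 1** *Suppose that $P$ has gap at least $\Delta\in(0,1]$ and satisfies the margin condition*
$$P[\delta_t\le s]\le As^\alpha\qquad\text{for all }s>0\text{ and }t\ge2,\tag{8}$$
*with $A\ge1$ and $0<\alpha\le1$. Then $1/\Gamma(P)\le C\,(800AT/\Delta)^{2/\alpha}\ln(8nK)$.*

*Proof* We have $\mathbb E\min\{1,h^2/\delta_t^2\}\le\int_0^1A(h/\sqrt z)^\alpha dz\le2Ah^\alpha$. Take $h=(\Delta/(800AT))^{1/\alpha}$ in Theorem 4. □

## 4 Sharpness of the bounds

The factor $\ln n$ is the price of detecting a change in one unknown decision. The next lemma shows that sequential sampling cannot avoid it.

**Lemma 6** *Let $M\ge2$, and let $\ell_{i,j}$, for $i\ge1$ and $j\le M$, be independent positive variables with mean 1 and variance at most $\chi^2$. Put $L_{i,j}=\prod_{k\le i}\ell_{k,j}$ and $\bar L_i=M^{-1}\sum_jL_{i,j}$. For every bounded stopping time $N$,*
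$$\mathbb E\Big[-\ln\frac{1+\bar L_N}2\Big]\le\frac{5\chi^2\,\mathbb EN}{\ln M}.$$

*Proof* Let $S_i=M^{-1}\sum_j(L_{i,j}-1)^2$, so that $M^{-1}\sum_jL_{i,j}^2\le2(1+S_i)$. Given the past, $1+S_{i+1}$ has mean at most $(1+2\chi^2)(1+S_i)$. By Jensen's inequality, $\ln(1+S_i)-2\chi^2i$ is a supermartingale. Let $\sigma$ be the first time at which $S_i\ge\sqrt M$. Optional stopping gives
$$\mathbb P[\sigma\le N]\le4\chi^2\,\mathbb EN/\ln M.$$
For $i<\sigma$, the conditional variance of $\bar L_{i+1}$ is at most $2\chi^2(1+S_i)/M\le4\chi^2/\sqrt M$. Hence
$$\mathbb E(\bar L_{N\wedge\sigma}-1)^2\le4\chi^2\,\mathbb EN/\sqrt M.$$

Since $\mathbb E\bar L_N=1$, the quantity to bound is $\mathbb E\Phi(\bar L_N)$, where $\Phi(z)=(z-1)/2-\ln((1+z)/2)$. On $\{N<\sigma\}$, we use $\Phi(z)\le(z-1)^2/4$. On $\{\sigma\le N\}$, we use $\Phi(z)\le\ln2+(z-1)/2$. We then replace $\bar L_N$ by $\bar L_\sigma$ by the martingale property, and note that $\ln2+(z-1)/2\le1+(z-1)^2/4$. Thus
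$$\mathbb E\Phi(\bar L_N)\le\mathbb P[\sigma\le N]+\tfrac14\mathbb E(\bar L_{N\wedge\sigma}-1)^2,$$
and the result follows from $\sqrt M\ge\ln M$. □

**Theorem 5** *Let $T\ge3$, $n\ge4$, $K=1$, $0<\Delta\le1/32$ and $0<\alpha\le1$. There are problems satisfying Assumption 1, with atomless instances of gap $\Delta$, such that, respectively:*

*(i) all decisions are always feasible, $\delta_t\equiv1$, and $\displaystyle\frac1{\Gamma(P)}\ge\frac{(T-2)^2\ln(n-2)}{1280\,\Delta^2}$;*

*(ii) condition (8) holds with $A=2$, and $\displaystyle\frac1{\Gamma(P)}\ge\frac3{20}\Big(\frac{T-1}{8\Delta}\Big)^{2/\alpha}\ln(n-2)$.*

*Proof* Let $M=n-2$, $X_1=\{a,b\}$, and $X_t=\{a,b,1,\dots,M\}$ for $t\ge2$. The decision $a$ forms one *side*, and the other decisions form the other. Put $f_1(a)=0$ and $f_1(b)=\Delta$. The $u_t$ are independent and uniform on $[0,1]$, and the outputs of $a$ and $b$ always equal 1.

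*Construction (i).* All outputs equal 1, and
$$c_t(x,y)=\tfrac12\,\mathbb I[x,y\text{ are on different sides}]+\tfrac14(1-s_x).$$
Here $s_a=s_b=0$, and $s_1,\dots,s_M$ are fair signs drawn independently at each stage $t\ge3$. Under $P$, we have $f(a)=(T-1)/4$ and $f(b)=f(a)+\Delta$.

Under $Q$, each node at stages $2,\dots,T-1$ independently receives, with probability $1/2$, a hidden *mark* that is uniform on $\{1,\dots,M\}$. At the children of a node with mark $j$, the sign $s_j$ has mean $\theta=16\Delta/(T-2)\le1/2$. Starting from $b$ and choosing the mark whenever there is one saves $(T-2)\theta/8=2\Delta$ on average. Starting from $a$, a policy must pay $1/2$ to change sides, and its conditional expected savings then total at most $(T-2)\theta/4<1/2$. So $f_Q(b)<f_Q(a)$.

*Construction (ii).* The cost $c_t(x,y)$ is 1 if $x$ and $y$ are on different sides. Otherwise it is $1/2$ if $y\in\{a,b\}$, and 0 if $y\in\{1,\dots,M\}$. Under $P$, the outputs of $1,\dots,M$ are independent signs $s_j$ with mean $-\delta$, where $\delta=u_t^{1/\alpha}/2$. These decisions are infeasible w.p.1, so $f(a)=(T-1)/2$ and $f(b)=f(a)+\Delta$. The margin is $\delta$, and (8) holds with $A=2$.

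Under $Q$, each node with $u_t\le u^*=8\Delta/(T-1)$ receives a uniform mark with probability $1/2$. At a node with mark $j$, the output $s_j$ has mean $+\delta$. Starting from $b$ saves $(T-1)u^*/4=2\Delta$ on average. Starting from $a$, a policy pays an extra $1/2$ when it first changes sides. Its conditional expected savings afterwards are at most $2\Delta$, because later marks are independent of the past. Again $f_Q(b)<f_Q(a)$.

*The divergence.* Fix a design and consider its record before the observations are rounded to cells, which can only increase the divergence. At a node $v$ that may be marked, call *samples* the sign vectors of its children in (i), and its replication outputs in (ii). Let $N_v$ be the number of samples taken at $v$.

Given the mark $j$, the likelihood ratio of one sample with respect to $P$ is $1+\theta s_j$ in (i), and $(1+\delta s_j)/(1-\delta s_j)$ in (ii). Its variance under $P$ is $\chi^2=\theta^2$ in (i). In (ii) it is $4\delta^2/(1-\delta^2)\le\chi^2=\frac43(u^*)^{2/\alpha}$. The marks are independent, so the likelihood ratio of the record is $\prod_v(1+\bar L^v_{N_v})/2$, with $\bar L^v$ as in Lemma 6.

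Under $P$, condition on all the randomness other than the samples at $v$. These samples are then i.i.d. with independent coordinates, and $N_v$ is a bounded stopping time. Summing Lemma 6 over $v$ gives $\mathrm{KL}(P^\pi\|Q^\pi)\le5\chi^2\bar\tau_P(\pi)/\ln M$. Hence $\Gamma(P)\le5\chi^2/\ln M$. □

Together with Corollary 1, this shows that the worst-case value of $1/\Gamma(P)$ under (8), with $A=2$, $K=1$ and the parameters of Theorem 5, is of order $(T/\Delta)^{2/\alpha}\ln n$. The constants depend only on $\alpha$. Lemma 3 also applies to tests that are given the exact predictor. So for $\varepsilon=\Delta$, $\beta\le1/10$ and $h$ as in Corollary 1, the test of Section 3 is optimal on the instances (ii) up to a factor that depends only on $\alpha$.

Call a procedure *unnested* if it makes at most one call of each type at every node other than the root. Let $f^\circ$ be the wait-and-see objective. It is obtained by drawing a whole path and one output $G$ at each stage, solving the deterministic problem in which these outputs replace the $g_t$, and taking the expectation.

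**Proposition 1** *Let $P$ be atomless, and suppose that $x^*$ does not minimize $f^\circ$. Under $P$, an unnested $\beta$-correct procedure returns $x^*$ with probability at most $\beta$.*

*Proof* Draw $N$ independent paths with their outputs. Form the instance that selects one of them uniformly at the root and is deterministic afterwards. This is well defined w.p.1, since the first observations are distinct. Its objective converges to $f^\circ$, so $x^*$ is non-optimal with probability tending to 1. After averaging over the paths, the first $L$ calls of an unnested procedure can be coupled with a run on $P$ unless a path is selected twice. Let $N\to\infty$ and then $L\to\infty$. □

The proposition applies to construction (i). If $S$ is the total saving available along a path, then $f^\circ(a)-f^\circ(b)\ge\mathbb E\min\{S,1/2\}-\Delta\ge3/16-\Delta>0$. Independent paths thus cannot certify the optimal decision there, however many are drawn.

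## 5 Illustration with a staffing problem

Consider a $T$-stage version of the call center model of Ta et al. (2021). The decisions are staffing vectors, and the adjustment costs are known and rescaled to $[0,1]$, so each $C_t$ is a singleton. Service constraints are imposed at the last stage. Each requires a service level to reach its target with probability at least $1-\pi_k$, so its output is an indicator minus $1-\pi_k$. We assume that some large staffing is known to be feasible, and we use it as the default.

Suppose that the last forecast $u_T\in[0,1]$ is a scalar with a bounded density. Given $u_T$, calls of type $i$ arrive according to a Poisson process with rate $(a_i+b_iu_T)B_i$, where $B$ is a bounded random vector independent of the forecasts. Given the numbers of arrivals, the law of the day does not depend on $u_T$. Each $g_{T,k}(y,\cdot)$ is thus an average over $B$ of a Poisson series with bounded coefficients, and it extends to an entire function of $u_T$.

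If none of these functions vanishes identically, they have finitely many zeros in $[0,1]$. Then $\delta_T$ satisfies (8), for some $A$, with $1/\alpha$ equal to the largest multiplicity of a zero. In particular, $\alpha=1$ if all zeros are simple. At the earlier stages we can take $\delta_t\equiv1$, so $\psi(h)\le Th^2+2Ah^\alpha$. For a gap of at least $\Delta\in(0,1]$, Theorems 2 and 4 give
$$\limsup_{\beta\to0}\frac{\mathbb E_P\tau}{\ln(1/\beta)}\le C\left(\frac{T^2}{\Delta^2}+\Big(\frac{1600A}{\Delta}\Big)^{2/\alpha}\right)\ln(8nK).$$
The constant $A$ may depend on the set of staffing vectors. As in the SAA, one replication here evaluates all staffing vectors on the same random numbers. If each is charged separately, the bound increases by a factor of at most $n$.

## 6 Conclusion

For atomless instances with a unique optimal first-stage decision, we have identified the exact first-order cost of adaptive nested sampling as the error probability tends to zero. Under a margin condition, this cost is polynomial in the number of stages, and we have found its worst-case order. Some nesting is necessary, but branching at one node per path is enough to validate an accurate approximate solution. It remains open to attain the exact constant with an efficient algorithm, and to bound the cost of learning an accurate predictor for structured models such as staffing.
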